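# Existence of Optimal Elements for a Variable Ordering Structure under Local Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichfelder obtained minimal and nondominated elements of a compact set $A$ from a single continuous linear functional which is strictly positive on all cones attached to the points of $A$. We replace this global assumption by a local one. In a Banach space, a minimal element exists as soon as there is such a functional on each ball of some fixed radius $r>\rho(A)$, where $\rho(A)$ is Cassels' measure of nonconvexity. For Bishop–Phelps cones given by an $L$-Lipschitz map, $L\rho(A)<1$ suffices, and the element is also nondominated if the map is monotone. The constant $1$ is best possible, and in Euclidean space existence fails for some such map whenever $L\rho(A)>\sqrt2$. A compact convex set in a Hausdorff locally convex space needs no functional at all: it has a minimal element whenever the ordering map has a closed graph and pointed convex values.

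**Key Words:** Vector optimization, variable ordering structure, existence, Bishop–Phelps cone, measure of nonconvexity, continuous selection.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 54C65, 47H10.

## 1 Introduction

This work is about the existence of optimal elements when every point $y$ of the objective space carries its own cone $\mathcal D(y)$. Such variable ordering structures go back to Yu [21]. They model preferences which change with the objective values, as happens in medical image registration, see [8, 9].

Eichfelder proves in [8, Theorems 3.5 and 3.8] that a nonempty compact subset $A$ of a real topological linear space $Y$ has a minimal and a nondominated element provided that

$$\text{there is } l\in Y^*\text{ with } l(d)>0\text{ for all } y\in A\text{ and all } d\in\mathcal D(y)\setminus\{0\}. \tag{1}$$

This condition confines all cones to one half-space, however far apart their points are.

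Most other existence results rest either on order properties or on convexity. Borwein [4] treats a fixed closed convex cone, Bergstrom [3] acyclic relations, and Luc and Soubeyran [15] variable preferences with a consistency property generalizing acyclicity. Related variational principles are discussed by Bao et al. [2]. Quartieri [17] characterizes the relations with optimal elements on all compact subsets, a property which excludes strict cycles. On convex sets cycles are allowed by the theorems of Browder [5] and of Yannelis and Prabhakar [20]. Their openness assumptions suit the interiors of the cones and thus lead to weak optimality, compare Chen [7]. For non-weak solutions of vector equilibrium problems on convex sets, obtained with the KKM lemma, see Ansari et al. [1].

We show that (1) is needed only at the scale on which $A$ fails to be convex. Our main result, Theorem 4.4, contains both theorems of [8] (Remark 4.5) and applies to nonconvex sets with strict cycles. Its consequences and converses are as follows.

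- In a Banach space, a compact set $A$ has a minimal element if (1) holds on every ball of some fixed radius $r>\rho(A)$, with a functional depending on the ball (Theorem 4.6).
- For Bishop–Phelps cones given by an $L$-Lipschitz map on a Banach space, $L\rho(A)<1$ suffices. If the map is monotone, a nondominated element exists too (Theorem 4.7).
- The constant $1$ cannot be increased (Example 5.1). For minimal elements in Euclidean space, both conditions are optimal up to a factor $\sqrt2$ for every single nonconvex compact set (Theorem 5.3).
- A compact convex set in a Hausdorff locally convex space has a minimal element if $\mathcal D$ has a closed graph and pointed convex values (Corollary 4.2). Neither interior points, strictly positive functionals nor metrizability are needed.
- A compact subset of a Banach space has a minimal element for all such maps with nonzero values exactly if it contains the boundary of its closed convex hull (Theorem 5.4).

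Several ideas are borrowed. Asking for compatible directions only at nearby points is the idea behind the fixed point theorems for direction preserving maps of Iimura et al. [14] and Herings et al. [13]. For convex $A$, Theorem 4.6 follows directly from Browder's work [5]. Solving a convexified problem and then returning to the original set is the method of Starr [18]. It gives approximate equilibria there and exact optimal elements here.

Section 2 fixes the notions. In Section 3 we construct scalarizing functionals which vary continuously with the point. Section 4 contains the existence results and Section 5 examines their sharpness. Section 6 draws a consequence for duality.

## 2 Optimal elements and nonconvexity

### 2.1 Optimality notions

Cones always contain $0$. A cone $K$ is pointed if $K\cap(-K)=\{0\}$, and $K^*$ denotes its topological dual cone.

**Assumption 2.1.** *$Y$ is a real Hausdorff locally convex space, and $A\subset Y$ is a nonempty compact set whose closed convex hull $C$ is compact. The values of the ordering map $\mathcal D\colon Y\to2^Y$ are cones.*

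In a Banach space the compactness of $C$ follows from that of $A$. The cones $\mathcal D(y)$ need not be convex or closed.

**Definition 2.2** ([8, 21]). *An element $y\in A$ is a* minimal element *of $A$ w.r.t. $\mathcal D$ if no $a\in A\setminus\{y\}$ satisfies $y-a\in\mathcal D(y)$. It is a* nondominated element *if no $a\in A\setminus\{y\}$ satisfies $y-a\in\mathcal D(a)$.*

For $y\in A$ we collect the directions from which $y$ is dominated in the cone

$$\mathcal N(y):=\{\lambda(y-a)\mid \lambda\ge0,\ a\in A,\ y-a\in\mathcal D(a)\}.$$

Then $y$ is nondominated w.r.t. $\mathcal D$ if and only if it is minimal w.r.t. $\mathcal N$. In particular, every minimal element is nondominated if

$$y-a\in\mathcal D(a)\ \Longrightarrow\ y-a\in\mathcal D(y)\qquad\text{for all } a,y\in A. \tag{2}$$

If $Y$ is a Banach space, a map $\ell\colon Y\to Y^*$ defines the *Bishop–Phelps ordering map*

$$\mathcal D_\ell(y):=\{d\in Y\mid \|d\|\le\ell(y)(d)\},$$

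as studied by Eichfelder and Ha [10]. Its values are closed pointed convex cones, with nonempty interior where $\|\ell(y)\|>1$. Its graph is closed if $\ell$ is continuous.

### 2.2 Faces and a measure of nonconvexity

For $p\in C$, the smallest face of $C$ containing $p$ is

$$F(p):=\{y\in C\mid p+\varepsilon(p-y)\in C\text{ for some }\varepsilon>0\}.$$

Let $F_c(p)$ be the smallest closed face containing $p$. In finite dimensions the two faces coincide. By the Krein–Milman theorem $F_c(p)$ has an extreme point. This point is extreme in $C$ and so belongs to $A$ by Milman's converse. Hence

$$A\cap F_c(p)\ne\emptyset\qquad\text{for all }p\in C. \tag{3}$$

**Definition 2.3.** *For a nonempty compact subset $A$ of a Banach space let*

$$\rho(A):=\sup_{p\in C}\operatorname{dist}\bigl(p,A\cap F_c(p)\bigr).$$

We have $\rho(A)\le\operatorname{diam}A$, and $\rho(A)=0$ exactly if $A$ is convex. In Euclidean space this number was introduced by Cassels [6]. Wegmann [19] showed that it equals Starr's inner radius, see [12, Section 2].

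## 3 Linear scalarization with variable functionals

Throughout this section $Q$ is a nonempty compact convex subset of a real Hausdorff locally convex space $Y$.

**Definition 3.1.** *A map $\mathcal E\colon Q\to2^Y$ is* admissible *if its values are convex cones and its graph is closed in $Q\times Y$. Its* strict part *is $\mathcal E^s(p):=\mathcal E(p)\setminus(-\mathcal E(p))$.*

We use two classical results.

- **Michael's theorem** [16]. A lower semicontinuous map from a compact Hausdorff space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph.
- **Fan's inequality** [11]. If $\varphi\colon Q\times Q\to\mathbb R$ is continuous, concave in the second variable and zero on the diagonal, then some $\bar p\in Q$ satisfies $\varphi(\bar p,c)\le0$ for all $c\in Q$.

Let $\mathcal E$ be admissible. We measure functionals only on the compact, convex and symmetric set $B:=Q-Q$. Let $X$ be the closure of $\{l|_B\mid l\in Y^*\}$ in the Banach space of continuous functions on $B$ with the maximum norm. Linear identities pass to uniform limits. So each $x\in X$ is affine and odd, and

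$$x(y-c)=x(y-p)-x(c-p)\qquad\text{for all }y,c,p\in Q. \tag{4}$$

The role of the dual cones is taken by the closed convex cones

$$G(p):=\{x\in X\mid x(d)\ge0\text{ for all }d\in\mathcal E(p)\cap B\}.$$

**Lemma 3.2.** *The map $G\colon Q\to2^X$ is lower semicontinuous.*

*Proof.* The evaluations $x\mapsto x(d)$, $d\in B$, form a weak* compact convex subset of the closed unit ball of $X^*$. Since $\|x\|=\max_{d\in B}x(d)$, the separation theorem shows that they fill this ball. We claim that

$$\operatorname{dist}(x,G(p))=\max\{-x(d)\mid d\in\mathcal E(p)\cap B\}. \tag{5}$$

For $g\in G(p)$ and $d\in\mathcal E(p)\cap B$ we have $-x(d)\le(g-x)(d)\le\|g-x\|$, which gives "$\ge$".

For the converse put $\gamma:=\operatorname{dist}(x,G(p))$. If $\gamma=0$, take $d=0$. Otherwise separate $G(p)$ from the open ball of radius $\gamma$ about $x$ by a functional of norm one. This functional is an evaluation, so there is $d\in B$ with $x(d)\le-\gamma$ and $g(d)\ge0$ for all $g\in G(p)$. In particular $l(d)\ge0$ for all $l\in\mathcal E(p)^*$. As $\mathcal E(p)$ is a closed convex cone, $d\in\mathcal E(p)$, and (5) follows.

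By (5), for $\varepsilon>0$ the set $\{p\mid\operatorname{dist}(x,G(p))\ge\varepsilon\}$ is the projection of the compact set

$$\{(p,d)\in Q\times B\mid d\in\mathcal E(p),\ x(d)\le-\varepsilon\},$$

and is therefore closed. Thus the points $p$ for which $G(p)$ meets a given open ball form an open set. □

Next we look for selections of $G$ which are positive on parts of

$$\Sigma(Q,\mathcal E):=\{(p,d)\in Q\times B\mid d\in\mathcal E^s(p)\}.$$

Recall that a space is Lindelöf if every open cover has a countable subcover. The summation below is the classical device for producing strictly positive functionals in separable spaces.

**Lemma 3.3.** *For every Lindelöf subset $N$ of $\Sigma(Q,\mathcal E)$ there is a continuous selection $s$ of $G$ with $s(p)(d)>0$ for all $(p,d)\in N$.*

*Proof.* If $N$ is empty, take $s=0$. Let $(p,d)\in N$. Since $-d\notin\mathcal E(p)$, some $l\in\mathcal E(p)^*$ has $l(d)>0$. Lemma 3.2 and Michael's theorem give a continuous selection $s'$ of $G$ with $s'(p)=l|_B$. The set $\{(q,e)\in Q\times B\mid s'(q)(e)>0\}$ is an open neighborhood of $(p,d)$.

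Countably many such sets, belonging to selections $s_0,s_1,\dots$, cover $N$. Put

$$s:=\sum_{n\ge0}\frac{2^{-n}}{1+\max_{q\in Q}\|s_n(q)\|}\,s_n. \tag{6}$$

This is a continuous selection of $G$. At each point of $N$ all terms are nonnegative and at least one is positive. □

**Lemma 3.4.** *For every continuous map $s\colon Q\to X$ there is $\bar p\in Q$ with $s(\bar p)(\bar p-c)\le0$ for all $c\in Q$.*

*Proof.* Apply Fan's inequality to $\varphi(p,c):=s(p)(p-c)$. □

**Remark 3.5.** If $Q$ is metrizable, then so is $B$, being a Hausdorff continuous image of $Q\times Q$. In that case $\Sigma(Q,\mathcal E)$ is separable and metrizable, hence Lindelöf. This covers all compact convex sets in Banach spaces.

## 4 Existence results

### 4.1 Convex sets

We begin with a result on convex sets. It provides a whole face of points which are optimal for one cone, and this will allow us to leave the convex case.

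**Theorem 4.1.** *Let $C$ be a nonempty compact convex subset of a real Hausdorff locally convex space $Y$, and let $\mathcal E\colon C\to2^Y$ be admissible.*

**(a)** *If $\Sigma(C,\mathcal E)$ is Lindelöf, there is $\bar p\in C$ such that $y-c\notin\mathcal E^s(\bar p)$ for all $y\in F_c(\bar p)$ and $c\in C$.*

**(b)** *If all cones $\mathcal E(p)$ are pointed, there is $\bar p\in C$ such that $y-c\notin\mathcal E(\bar p)\setminus\{0\}$ for all $y\in F(\bar p)$ and $c\in C$.*

*Proof.* (a) Apply Lemma 3.3 with $Q=C$ and $N=\Sigma(C,\mathcal E)$, and choose $\bar p$ by Lemma 3.4. The function $h(y):=s(\bar p)(y-\bar p)$ is continuous, affine and nonnegative on $C$. Its zero set is a closed face containing $\bar p$, so $h$ vanishes on $F_c(\bar p)$. For $y\in F_c(\bar p)$ and $c\in C$, (4) yields

$$s(\bar p)(y-c)=h(y)-h(c)\le0.$$

Hence $(\bar p,y-c)\notin\Sigma(C,\mathcal E)$.

(b) Now there may be no strictly positive functional. We combine Zorn's lemma with a separable reduction. Call a nonempty compact convex set $Q\subset C$ *saturated* if

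$$C\cap(p-\mathcal E(p))\subset Q\qquad\text{for all }p\in Q.$$

The set $C$ is saturated, and by compactness so is the intersection of any chain of saturated sets. Hence there is a saturated set $Q$ which is minimal under inclusion. We show that it is a singleton.

Otherwise some $l_0\in Y^*$ is not constant on $Q$. We use Section 3 for this $Q$ and the restriction of $\mathcal E$. Starting with $\Lambda_0:=\{l_0\}$, we construct countable sets $\Lambda_0\subset\Lambda_1\subset\dots\subset Y^*$ and continuous selections $s_n$ of $G$. Given $\Lambda_n$, let

$$N_n:=\{(p,d)\in Q\times B\mid d\in\mathcal E(p),\ l(d)\ne0\text{ for some }l\in\Lambda_n\}.$$

By pointedness, $N_n\subset\Sigma(Q,\mathcal E)$. The conditions $|l(d)|\ge1/m$, for $l\in\Lambda_n$ and $m\ge1$, exhibit $N_n$ as a countable union of compact sets. So Lemma 3.3 gives a selection $s_n$ which is positive on $N_n$.

By the Stone–Weierstrass theorem, the continuous function $(p,c)\mapsto s_n(p)(p-c)$ on $Q\times Q$ is the uniform limit of a sequence of polynomials in functions $l(p)$ and $l(c)$ with $l\in Y^*$. Let $\Lambda_{n+1}$ consist of $\Lambda_n$ and the countably many functionals which occur in these polynomials.

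Put $\Lambda:=\bigcup_n\Lambda_n$ and define $s$ by (6). Then $s$ is positive on every $N_n$. Moreover, for $p,q,c\in Q$,

$$l(p)=l(q)\text{ for all }l\in\Lambda\quad\Longrightarrow\quad s(p)(p-c)=s(q)(q-c). \tag{7}$$

Lemma 3.4 gives $q\in Q$ with $s(q)(q-c)\le0$ for all $c\in Q$. Consider the nonempty compact convex set

$$Q':=\{p\in Q\mid l(p)=l(q)\text{ for all }l\in\Lambda\}.$$

Let $p\in Q'$ and $c\in C$ with $p-c\in\mathcal E(p)$. Then $c\in Q$, because $Q$ is saturated, and $s(p)(p-c)\le0$ by (7). Thus $(p,p-c)$ lies in no $N_n$, which means that $c\in Q'$. So $Q'$ is saturated. But $Q'\neq Q$, since $l_0$ is constant on $Q'$. This contradicts the choice of $Q$.

Therefore $Q=\{\bar p\}$ for some $\bar p$, that is, $C\cap(\bar p-\mathcal E(\bar p))=\{\bar p\}$. Finally let $y\in F(\bar p)$, and write $\bar p=\lambda y+(1-\lambda)z$ with $z\in C$ and $0<\lambda<1$. If $c\in C$ and $y-c\in\mathcal E(\bar p)$, then

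$$\bar p-\lambda(y-c)=\lambda c+(1-\lambda)z\in C\cap(\bar p-\mathcal E(\bar p)),$$

and so $y=c$. □

**Corollary 4.2.** *Suppose that Assumption 2.1 holds and that $\mathcal D$ is admissible on $C$ with pointed values. Let $A$ be convex or, more generally, let $p\in A+\mathcal D(p)$ for all $p\in C$. Then some $\bar y\in A$ is a minimal element of $C$, and hence of $A$. Under (2) it is also a nondominated element of $A$.*

*Proof.* Theorem 4.1(b) gives a minimal element $\bar y$ of $C$. There is $a\in A$ with $\bar y-a\in\mathcal D(\bar y)$, and minimality forces $\bar y=a$. □

For constant $\mathcal D$ and convex $A$ this is a case of Borwein's theorem [4]. The corollary also implies the Schauder–Tychonoff theorem. Indeed, if a continuous map $T\colon C\to C$ had no fixed point, the rays $\mathbb R_+(p-T(p))$ would form an admissible map with pointed values and without a minimal element.

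**Example 4.3.** Let $\Gamma$ be uncountable, and let $Y=\ell_2(\Gamma;\mathbb R^2)$ carry the weak topology. For $\gamma\in\Gamma$ let $R_\gamma$ be any weakly continuous map from $Y$ to the rotations of the plane, and put

$$\mathcal D(y):=\{d\in Y\mid R_\gamma(y)d_\gamma\in\mathbb R^2_+\text{ for all }\gamma\in\Gamma\}.$$

The graph is closed and the values are pointed convex cones. So every nonempty closed bounded convex set has a minimal element. Yet each continuous linear functional vanishes on some coordinate plane, and so it is strictly positive on none of these cones.

### 4.2 Arbitrary compact sets

We come to the main result. The map $\mathcal D$ is only compared with an admissible map on the convex hull, at one point of $A$ for each $p\in C$.

**Theorem 4.4.** *Suppose that Assumption 2.1 holds, and let $\mathcal E\colon C\to2^Y$ be admissible. Assume that for every $p\in C$ there is $y_p\in A$ with*

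$$\mathcal D(y_p)\setminus\{0\}\subset\mathcal E^s(p), \tag{8}$$

*and that one of the following conditions is satisfied.*

**(i)** *$\Sigma(C,\mathcal E)$ is Lindelöf, for instance because $C$ is metrizable, and $y_p\in F_c(p)$ for all $p$.*

**(ii)** *All cones $\mathcal E(p)$ are pointed, and $y_p\in F(p)$ for all $p$.*

*Then $A$ has a minimal element w.r.t. $\mathcal D$. If (8) holds with $\mathcal N$ in place of $\mathcal D$, then $A$ has a nondominated element. If it holds for both maps, some element is both minimal and nondominated.*

*Proof.* Take $\bar p$ from the corresponding part of Theorem 4.1 and put $\bar y:=y_{\bar p}$. No $a\in A$ satisfies $\bar y-a\in\mathcal E^s(\bar p)$. By (8), no $a\in A$ satisfies $\bar y-a\in\mathcal D(\bar y)\setminus\{0\}$. The same argument, with the same $\bar y$, applies to $\mathcal N$. □

**Remark 4.5.** Under (1), take the constant map $\mathcal E(p):=\{d\mid l(d)\ge0\}$. Then $\Sigma(C,\mathcal E)$ is a countable union of compact sets. Any $y_p$ supplied by (3) satisfies (8) for both $\mathcal D$ and $\mathcal N$. So [8, Theorems 3.5 and 3.8] correspond to a constant half-space.

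This also covers arbitrary topological linear spaces $Y$. Let $j$ be the canonical map from $Y$ into $\mathbb R^{Y^*}$. The closed convex hull of $j(A)$ is compact by Tychonoff's theorem. With this set as $C$, Theorem 4.4 and its proof remain valid if the face conditions are imposed on $j(y_p)$ and the left side of (8) is replaced by its image under $j$.

The next two theorems have assumptions which refer only to the given data.

**Theorem 4.6.** *Suppose that Assumption 2.1 holds with a Banach space $Y$, and let $r>\rho(A)$. Assume that for each $p\in C$ there is $l_p\in Y^*$ such that*

$$l_p(d)>0\quad\text{whenever } y\in A,\ \|y-p\|<r,\ d\in\mathcal D(y)\setminus\{0\}. \tag{9}$$

*Then $A$ has a minimal element. If (9) holds with $\mathcal N$ in place of $\mathcal D$, then $A$ has a nondominated element.*

*Proof.* Cover $C$ by finitely many open balls $U_i$ of radius $r-\rho(A)$ with centers $p_i\in C$, and set

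$$\mathcal E(p):=\{d\in Y\mid l_{p_i}(d)\ge0\text{ for all } i\text{ with }p\in U_i\}.$$

The complement of the graph is the union of the open sets $(U_i\cap C)\times\{d\mid l_{p_i}(d)<0\}$, so $\mathcal E$ is admissible.

For $p\in C$ choose $y_p\in A\cap F_c(p)$ with $\|y_p-p\|\le\rho(A)$. If $p\in U_i$, then $\|y_p-p_i\|<r$, so $l_{p_i}$ is positive on $\mathcal D(y_p)\setminus\{0\}$. There is at least one such $i$, and (8) follows. Now apply Theorem 4.4(i). The proof for $\mathcal N$ is the same. □

For $r>\operatorname{diam}A$, condition (9) is exactly (1). For convex $A$, any $r>0$ is allowed.

**Theorem 4.7.** *Let $A$ be a nonempty compact subset of a Banach space $Y$, and let $\ell\colon Y\to Y^*$ be Lipschitz on $C$ with constant $L$. If*

$$L\,\rho(A)<1,$$

*then $A$ has a minimal element w.r.t. $\mathcal D_\ell$. This element is also nondominated if $\ell$ is monotone on $A$, that is, if $(\ell(y)-\ell(a))(y-a)\ge0$ for all $a,y\in A$.*

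*Proof.* The map $\mathcal E(p):=\{d\mid\ell(p)(d)\ge0\}$ is admissible on $C$. Choose $y_p$ as in the preceding proof. For $d\in\mathcal D_\ell(y_p)\setminus\{0\}$,

$$\ell(p)(d)\ge\ell(y_p)(d)-L\rho(A)\|d\|\ge(1-L\rho(A))\|d\|>0.$$

So Theorem 4.4(i) applies. If $\ell$ is monotone and $y-a\in\mathcal D_\ell(a)$, then $\ell(y)(y-a)\ge\ell(a)(y-a)\ge\|y-a\|$. This is (2). □

Problems with many separable components, including discrete ones, satisfy the condition automatically.

**Corollary 4.8.** *Let $A_1,\dots,A_k$ be nonempty compact subsets of an $n$-dimensional normed space with $\rho(A_i)\le R$, and let $\ell$ be $L$-Lipschitz. If $k>nLR$, then $A:=\frac1k(A_1+\dots+A_k)$ has a minimal element w.r.t. $\mathcal D_\ell$. It is nondominated if $\ell$ is monotone.*

*Proof.* By the Shapley–Folkman lemma [12, Lemma 2.3], every $p\in C$ can be written as $p=\frac1k\sum_ip_i$ with $p_i\in\operatorname{conv}A_i$ and $p_i\notin A_i$ for at most $n$ indices. For these indices choose $y_i\in A_i$ in the smallest face of $\operatorname{conv}A_i$ containing $p_i$, with $\|y_i-p_i\|\le R$. For the others let $y_i:=p_i$.

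For small $\varepsilon>0$ we have $p_i+\varepsilon(p_i-y_i)\in\operatorname{conv}A_i$ for all $i$. Hence $\frac1k\sum_iy_i\in A\cap F(p)$. This shows $\rho(A)\le nR/k$, and Theorem 4.7 applies. □

## 5 Sharpness of the assumptions

In this section $\mathbb R^n$ carries the Euclidean norm and is identified with its dual.

### 5.1 The role of $\rho(A)$

**Example 5.1.** On $\mathbb R^3$ let $\ell(y):=(-y_2,y_1,2)$. All cones $\mathcal D_\ell(y)$ have interior points, and $L=1$. Since $\langle\ell(y)-\ell(a),y-a\rangle=0$, the two optimality notions agree. By Theorem 4.7, every nonempty compact set with $\rho(A)<1$ has an optimal element.

This includes $A=\mathbb Z^3\cap[-m,m]^3$ for integers $m\ge2$, where $\rho(A)=\sqrt3/2$. This set contains the strict cycle

$$(2,0,0),\quad(0,2,0),\quad(-2,0,0),\quad(0,-2,0),$$

in which each point dominates the next and the last dominates the first. So (1) fails, and no nonlinear function is strictly monotone on $A$ either.

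Now let $A$ be the circle of radius $R$ about $0$ in the plane $y_3=0$, so that $\rho(A)=R$. If $y$ arises from $a\in A$ by a rotation through $\theta\in(0,\pi)$, then

$$\langle\ell(y),y-a\rangle=R^2\sin\theta=R\cos(\theta/2)\,\|y-a\|.$$

For $R>1$ and small $\theta$ this exceeds $\|y-a\|$. Thus $A$ has neither a minimal nor a nondominated element, and the constant $1$ in Theorem 4.7 cannot be increased.

**Example 5.2.** Monotonicity cannot be omitted from the statement on nondominated elements. For $\ell(y):=(-y_1,2)$ on $\mathbb R^2$, each point of the convex set $[-1,1]\times\{0\}$ is dominated by one of the two endpoints.

The circle is not exceptional: $\rho(A)$ is the correct scale for every compact set in $\mathbb R^n$. The nearest point argument in the following proof is of the kind used to compare measures of nonconvexity in [12, 19].

**Theorem 5.3.** *Let $A\subset\mathbb R^n$ be nonempty and compact, and let $L\rho(A)>\sqrt2$. Then there is $w\in\mathbb R^n$ such that $A$ has no minimal element w.r.t. $\mathcal D_\ell$ for $\ell(y):=Ly+w$.*

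*Proof.* By Definition 2.3 there is a face $F$ of $C$ with

$$\delta:=\max_{q\in F}\operatorname{dist}(q,A\cap F)>\sqrt2/L.$$

Choose such a face of least dimension, and let the maximum be attained at $p$. Then $p$ is a relative interior point of $F$. Otherwise it would lie in a face $F'\subset F$ of smaller dimension, with $\operatorname{dist}(p,A\cap F')\ge\delta$.

Let $P$ be the compact set of points of $A\cap F$ at distance $\delta$ from $p$. We claim that $p\in\operatorname{conv}P$. If not, there is a vector $h$ parallel to $F$ such that $\langle h,p-a\rangle>0$ for all $a$ in an open neighborhood $U$ of $P$. For $a\in A\cap F\cap U$ and $t>0$ we get $\|p+th-a\|>\delta$. By compactness the same holds on $(A\cap F)\setminus U$ for all small $t>0$. Since $p+th\in F$ for small $t$, this contradicts the maximality of $\delta$.

So $p=\sum_i\mu_ia_i$ is a convex combination of points $a_i\in P$. For $v\in\mathbb R^n$ define

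$$\psi_v(y):=\langle L(y-p)+v,\,y-p\rangle-\sum_i\mu_i\|y-a_i\|.$$

If $y\in A\cap F$, then $\tau:=\|y-p\|\ge\delta$, and

$$\sum_i\mu_i\|y-a_i\|\le\Bigl(\sum_i\mu_i\|y-a_i\|^2\Bigr)^{1/2}=\sqrt{\tau^2+\delta^2}\le\sqrt2\,\tau<L\tau^2.$$

Thus $\psi_0>0$ on $A\cap F$.

We extend this inequality to all of $A$. Starting from $C$ and repeatedly taking a proper supporting hyperplane at $p$, we find faces $F=F_0\subset F_1\subset\dots\subset F_k=C$ and vectors $v_j$ such that $\langle v_j,y-p\rangle\ge0$ on $F_j$, with equality exactly on $F_{j-1}$. Suppose that $\psi_v>0$ on $A\cap F_{j-1}$. The compact set $\{y\in A\cap F_j\mid\psi_v(y)\le0\}$ then misses $F_{j-1}$. Consequently

$$\psi_{v+Mv_j}(y)=\psi_v(y)+M\langle v_j,y-p\rangle>0\qquad\text{on }A\cap F_j$$

for large $M$. By induction there is $v$ with $\psi_v>0$ on $A$.

Put $\ell(y):=L(y-p)+v$. For every $y\in A$,

$$\sum_i\mu_i\bigl(\langle\ell(y),y-a_i\rangle-\|y-a_i\|\bigr)=\psi_v(y)>0.$$

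Hence $y-a_i\in\mathcal D_\ell(y)\setminus\{0\}$ for some $i$, and $y$ is not minimal. □

The map in Theorem 5.3 satisfies (9) with $r=1/L$ and $l_p=\ell(p)$. So for each nonconvex compact $A\subset\mathbb R^n$, condition (9) guarantees a minimal element if $r>\rho(A)$ and does not if $r<\rho(A)/\sqrt2$.

It also follows that $\rho(A)$ cannot be replaced by the Hausdorff distance between $A$ and $C$. That distance can tend to zero while $\rho(A)$ stays fixed, see [12, Example 2.8].

### 5.2 Sets on which a closed graph suffices

**Theorem 5.4.** *For a nonempty compact subset $A$ of a Banach space $Y\neq\{0\}$ the following are equivalent.*

**(a)** *$A$ has a minimal element for every $\mathcal D\colon Y\to2^Y$ with closed graph whose values are pointed convex cones different from $\{0\}$.*

**(b)** *$A$ has a minimal element w.r.t. $\mathcal D_\ell$ for every continuous $\ell\colon Y\to Y^*$ with $\|\ell(y)\|>1$ for all $y$.*

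**(c)** *$A$ contains the boundary $\partial C$.*

*If $Y$ is infinite-dimensional, these conditions mean that $A$ is convex.*

*Proof.* Assume (c), and let $\mathcal D$ be as in (a). Theorem 4.1(b) gives a minimal element $\bar p$ of $C$. As $\mathcal D(\bar p)\ne\{0\}$, it is not an interior point of $C$. So it lies in $A$, which proves (a). Clearly (a) implies (b).

Now suppose that (c) fails, and let $p\in\partial C\setminus A$. We construct a continuous map $h\colon Y\to Y^*\setminus\{0\}$ with $h(y)(y-p)>0$ for all $y\in A$.

If $\dim Y=\infty$, choose by compactness $l_1,\dots,l_m\in Y^*$ without a common zero on $A-p$. Take $l_0\in Y^*$ outside their span. Then

$$h(y):=\sum_{i=1}^ml_i(y-p)\,l_i+\operatorname{dist}(y,A)\,l_0$$

has the required properties.

If $\dim Y<\infty$, fix an inner product and a vector $\nu\ne0$ with $\langle\nu,c-p\rangle\ge0$ on $C$. For $y\in C$ put $h(y):=y-p+\operatorname{dist}(y,A)\nu$. On $A$ this is $y-p\ne0$, and on $C\setminus A$ we have $\langle h(y),\nu\rangle>0$. Extend $h$ to $Y$ by composing it with the Euclidean projection onto $C$.

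Let $\ell:=Mh/\|h\|$, with $M>1$ so large that $\ell(y)(y-p)>\operatorname{diam}A$ on $A$. Since $p\in C$, for each $y\in A$ there is $a\in A$ with $\ell(y)(a)\le\ell(y)(p)$. Then $\ell(y)(y-a)>\|y-a\|$, so $y$ is not minimal. Thus (b) fails.

The last assertion holds because compact sets in infinite dimensions have empty interior. □

## 6 Duality

The strong duality theorem [8, Theorem 5.17] starts from a given weakly minimal element and a functional supporting it. Under compactness and a closed graph assumption, Corollary 4.2 supplies both.

Let $\hat S$ be a convex subset of a real linear space, and let $Z$ be a real topological linear space with a convex cone $K$. Consider maps $f\colon\hat S\to Y$ and $g\colon\hat S\to Z$, where $g$ is $K$-convex, that is,

$$\lambda g(x)+(1-\lambda)g(x')-g(\lambda x+(1-\lambda)x')\in K\qquad(x,x'\in\hat S,\ 0\le\lambda\le1).$$

The feasible set is $S:=\{x\in\hat S\mid g(x)\in-K\}$, and the dual set of [8] is

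$$D_1:=\{y\in Y\mid\exists\,t\in\mathcal D(y)^*\setminus\{0\},\ u\in K^*:\ t\circ f+u\circ g\ge t(y)\text{ on }\hat S\}.$$

An element $\bar y\in D_1$ is *weakly max-nondominated* if no $y\in D_1$ satisfies $y-\bar y\in\operatorname{int}\mathcal D(y)$.

**Theorem 6.1.** *Suppose that Assumption 2.1 holds for $A=f(S)$ and $Y\ne\{0\}$. Let $\mathcal D$ have a closed graph and pointed convex values with nonempty interior. Let $f$ be $\mathcal D(p)$-convex for every $p\in C$, and let $g(\hat x)\in-\operatorname{int}K$ for some $\hat x\in\hat S$. Then some minimal element of $f(S)$ is a weakly max-nondominated element of $D_1$.*

*Proof.* For $p\in C$, the set $A+\mathcal D(p)$ is closed and convex and contains $A$, so it contains $p$. By Corollary 4.2, some $\bar y\in A$ is a minimal element of $C$. Separating $C$ from $\bar y-\operatorname{int}\mathcal D(\bar y)$ gives $t\in\mathcal D(\bar y)^*\setminus\{0\}$ with $t\circ f\ge t(\bar y)$ on $S$.

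The function $t\circ f$ is convex and Slater's condition holds. So the scalar Lagrange multiplier theorem gives $u\in K^*$ with $t\circ f+u\circ g\ge t(\bar y)$ on $\hat S$. Hence $\bar y\in D_1$.

Finally let $y\in D_1$, with multipliers $t'$ and $u'$. Evaluating at a feasible preimage of $\bar y$ gives $t'(\bar y)\ge t'(y)$. Since $t'$ is positive on $\operatorname{int}\mathcal D(y)$, we conclude that $y-\bar y\notin\operatorname{int}\mathcal D(y)$. □

## 7 Outlook

Two questions remain open here. For a nonconvex compact set $A\subset\mathbb R^n$, Theorems 4.7 and 5.3 place the critical Lipschitz constant for minimal elements between $1/\rho(A)$ and $\sqrt2/\rho(A)$, but they do not determine it for each set. We also do not know whether every admissible map on a nonmetrizable compact convex set has a point $\bar p$ with $C\cap(\bar p-\mathcal E^s(\bar p))=\emptyset$ when neither assumption of Theorem 4.1 is satisfied.

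## References

[1] Q.H. Ansari, A.P. Farajzadeh and S. Schaible, "Existence of solutions of strong vector equilibrium problems", *Taiwanese J. Math.* 16 (2012) 165–178.

[2] T.Q. Bao, B.S. Mordukhovich, A. Soubeyran and C. Tammer, "Vector optimization with domination structures: variational principles and applications", arXiv:2102.08195 (2021).

[3] T.C. Bergstrom, "Maximal elements of acyclic relations on compact sets", *J. Econom. Theory* 10 (1975) 403–404.

[4] J.M. Borwein, "On the existence of Pareto efficient points", *Math. Oper. Res.* 8 (1983) 64–73.

[5] F.E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces", *Math. Ann.* 177 (1968) 283–301.

[6] J.W.S. Cassels, "Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem", *Math. Proc. Cambridge Philos. Soc.* 78 (1975) 433–436.

[7] G.Y. Chen, "Existence of solutions for a vector variational inequality: an extension of the Hartmann–Stampacchia theorem", *J. Optim. Theory Appl.* 74 (1992) 445–456.

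[8] G. Eichfelder, *Vector Optimization with a Variable Ordering Structure* (Preprint No. 328, Institut für Angewandte Mathematik, Univ. Erlangen-Nürnberg, 2009).

[9] G. Eichfelder, *Variable Ordering Structures in Vector Optimization* (Springer, Berlin, 2014).

[10] G. Eichfelder and T.X.D. Ha, "Optimality conditions for vector optimization problems with variable ordering structures", *Optimization* 62 (2013) 597–627.

[11] K. Fan, "A minimax inequality and applications", in: O. Shisha (ed.), *Inequalities III* (Academic Press, New York, 1972) 103–113.

[12] M. Fradelizi, M. Madiman, A. Marsiglietti and A. Zvavitch, "The convexification effect of Minkowski summation", *EMS Surv. Math. Sci.* 5 (2018) 1–64; numbering as in arXiv:1704.05486.

[13] P.J.J. Herings, G. van der Laan, A.J.J. Talman and Z. Yang, "A fixed point theorem for discontinuous functions", *Oper. Res. Lett.* 36 (2008) 89–93.

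[14] T. Iimura, K. Murota and A. Tamura, "Discrete fixed point theorem reconsidered", *J. Math. Econom.* 41 (2005) 1030–1036.

[15] D.T. Luc and A. Soubeyran, "Variable preference relations: existence of maximal elements", *J. Math. Econom.* 49 (2013) 251–262.

[16] E. Michael, "Continuous selections. I", *Ann. of Math.* 63 (1956) 361–382.

[17] F. Quartieri, *Existence of Maximals via Right Traces* (MPRA Paper No. 107189, 2021).

[18] R.M. Starr, "Quasi-equilibria in markets with non-convex preferences", *Econometrica* 37 (1969) 25–38.

[19] R. Wegmann, "Einige Maßzahlen für nichtkonvexe Mengen", *Arch. Math.* 34 (1980) 69–74.

[20] N.C. Yannelis and N.D. Prabhakar, "Existence of maximal elements and equilibria in linear topological spaces", *J. Math. Econom.* 12 (1983) 233–245.

[21] P.L. Yu, "Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives", *J. Optim. Theory Appl.* 14 (1974) 319–377.
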